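\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\regret}{\overline{\textsc{Regret}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{Privacy, Ranking, and Channel Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An administrator wants to aid the $k$ poorest of $P$ people, whose welfare scores are arbitrary real numbers. Jacobsen and Kohli showed that joint differential privacy is asymptotically free for this task when the effect of aid has a fixed size. We ask what is possible when the guarantee must hold for every effect size, which amounts to counting the people wrongly excluded.

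Our main result is an exact characterization under pure $\eps$-joint differential privacy, with $k/P$ fixed and $P\to\infty$. Up to vanishing errors and $o(P)$ people near the cutoff, one can aid each of the $k$ poorest with probability at least $q_1$, and each other person with probability at most $q_0<q_1$, if and only if the binary channel with these transition probabilities has Shannon capacity at most $\eps$ nats. Normalized regret, uniformly over effect sizes, can be sublinear if and only if $\eps\ge\ln 2$. For $k=P/2$ and $\eps<\ln 2$ its optimal value is $(d+o(1))k$, where $d<1/2$ has binary entropy $\ln2-\eps$. For small $\eps$ the gap $q_1-q_0$ can be about $\sqrt{2\eps}$, while billboard algorithms cannot exceed $\eps$. Under joint $\psi$-zCDP with $\psi\le1/2$, the optimal uniform regret is $\Theta(\min\{k,P-k,1/\psi\})$.
\end{abstract}

\section{Introduction}

Programs that distribute scarce aid often rank applicants by need and serve them in that order. The resulting decisions leak information, since one person's score can determine whether another is served. Joint differential privacy (Joint DP) controls this leak. Each person's own outcome may depend freely on their score, but everyone else's outcomes, taken together, must reveal little about it.

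Jacobsen and Kohli~\cite{JK} recently studied the cost of this protection in a model where aid raises welfare by an amount $\delta_w$. Their algorithm for individual-level allocation (ILA) publishes a private cutoff. It satisfies Joint $\psi$-zCDP and has normalized regret $O(\log^{3/2}P/\sqrt\psi)$ on arbitrary scores. This bound supports their conclusion that the price of privacy is asymptotically negligible.

Neither the algorithm nor the stated bound mentions $\delta_w$, and an administrator may not know it. The analysis does depend on it: scores are perturbed by a small amount $s$, and the resulting loss $ks$ becomes $ks/\delta_w$ after normalization. We therefore consider two ways of strengthening the result. Can the guarantee hold for all effect sizes at once? If so, can it hold under pure differential privacy? A guarantee for all effect sizes is essentially a bound on exclusion error, the number of people among the $k$ poorest who go unserved (Lemma~\ref{lem:exclusion}).

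Under pure privacy the answer comes from information theory. View an allocation as a channel whose input says whether a person is among the $k$ poorest and whose output says whether they are aided. We prove that, in large populations, \emph{$\eps$-Joint DP permits exactly the channels of capacity at most $\eps$} (Theorem~\ref{thm:capacity}). The lower bound arranges the population along a random binary search (Section~\ref{sec:limits}). The matching algorithm is a correlated lottery over ranks (Section~\ref{sec:attain}). Publishing a private statistic, as in~\cite{JK}, cannot attain this limit. For example, take $k=P/2$ and $\eps=0.1$. Our lottery reaches about $72\%$ of the poorest half. In the worst case, a billboard algorithm that spends the same budget reaches at most about $55\%$.

Section~\ref{sec:regret} returns to regret. Under zCDP a guarantee for all effect sizes is possible, even with no dependence on $P$, but the rate $1/\sqrt\psi$ must become $1/\psi$. Under pure privacy, with $k$ a fixed fraction of $P$, the regret of such a guarantee can be $o(P)$ exactly when $\eps\ge\ln2$. Below this threshold we find the leading constant for $k=P/2$. All of our lower bounds use finely spaced scores, and none contradicts the bound of~\cite{JK} for a fixed $\delta_w$.

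\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We write $\Ber_p$ for the Bernoulli law, $H(p)$ for its entropy, and $\kl(p,u)$ for the Kullback--Leibler divergence of $\Ber_p$ from $\Ber_u$.

\subsection{Differential Privacy}

Write $X\approx_{\eps,\delta}X'$ if $\Prob[X\in S]\le e^\eps\Prob[X'\in S]+\delta$ for every event $S$, and likewise with $X$ and $X'$ exchanged. We omit $\delta$ when it is zero. For a vector $y$, let $y_{-i}$ be the vector obtained by deleting its $i$th entry.

\begin{definition}[Joint privacy~\cite{KPRU,BS}]
An algorithm $A:[0,1]^P\to\{0,1\}^P$ satisfies $(\eps,\delta)$-Joint DP if $A(w)_{-i}\approx_{\eps,\delta}A(w')_{-i}$ whenever $w,w'$ differ only in entry $i$. The case $\delta=0$ is (pure) $\eps$-Joint DP. The algorithm satisfies Joint $\psi$-zCDP if, for the same pairs, the R\'enyi divergences obey $D_\alpha(A(w)_{-i}\|A(w')_{-i})\le\psi\alpha$ for all $\alpha>1$.
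\end{definition}

In a \emph{billboard algorithm}~\cite{HHRRW}, person $i$ has a record $(w_i,r_i)$, where the $r_i$ are independent coins. A statistic $\mathsf M$ of all the records is published subject to ordinary $\eps$-DP or $\psi$-zCDP, and person $i$ receives $f_i(\mathsf M,w_i,r_i)$. Algorithm~1 of~\cite{JK} has this form.

\subsection{Related Work}

\subsubsection{Jointly Private Allocation and Prediction}

Hsu et al.~\cite{HHRRW} and Huang and Zhu~\cite{HZ} prove that jointly private matching and packing require a large supply of each good. They measure welfare on a known scale, and the obstacles they identify disappear as supply grows. Our lower bound for pure privacy persists at linear supply.

Kaplan et al.~\cite{KMMNS} observe that Joint DP allows one to tell users whether they are above or below the median without computing a private median. Cohen et al.~\cite{CLNSS} solve the closely related Mirror problem under approximate Joint DP, with delay $O(\eps^{-2}\log^2(1/\delta))$. Our zCDP upper bound adapts their idea of responding with a probability that depends on a count. To our knowledge, the capacity characterization, the threshold $\ln2$, and the $\Omega(1/\psi)$ lower bound are new.

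\subsubsection{Privacy and Information}

Our hard instances are paths in Littlestone's tree for thresholds~\cite{Lit}. Feldman and Xiao~\cite{FX} used such trees for lower bounds on private learning, and our billboard bound adapts their argument. Ordinary DP is known to limit mutual information~\cite{MMPRTV,CY}. Those limits do not apply to the full output of a Joint DP algorithm, which may simply return each person's input.

Our lottery is a random string that looks nearly the same whichever entry is deleted. Exact invariance of this kind forces an infinite sequence to be exchangeable~\cite{RN}, and Hutchcroft, Monod and Tamuz~\cite{HMT} study an approximate version for random sets. The construction uses two standard tools: an update of dual-averaging type~\cite{Nes} and the exponential mechanism~\cite{MT}.

\subsection{Our Model}

We use the setting of~\cite{JK} in which welfare is directly observed. Person $i\in[P]$ has score $w_i\in[0,1]$, and the budget covers $k$ people, where $1\le k<P$. Put $m=\min\{k,P-k\}$. People are ranked by increasing score, with ties broken by index, and $\cJ=\cJ(w)$ is the set with ranks $1,\dots,k$. We identify an output with the set $\cI$ of people aided.

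\subsubsection{Uniform Regret}

For an effect size $\delta_w\in(0,1]$, the treatment effects are $\tau_i=\min\{\delta_w,1-w_i\}$. Normalized regret is
\[
\regret(\cI,w;k)=\frac1{\delta_w}\Big(\sum_{i\in\cJ}\tau_i-\sum_{i\in\cI}\tau_i\Big).
\]

\begin{definition}
An algorithm, which is not given $\delta_w$, has \emph{uniform regret} $R$ if for every $w$ and $\delta_w$, with probability at least $3/4$, both $|\cI|\le k$ and $\regret(\cI,w;k)\le R$. We write $R^{\rm pure}_\eps(P,k)$ and $R^{\rm zCDP}_\psi(P,k)$ for the infimum of $R$ under $\eps$-Joint DP and Joint $\psi$-zCDP.
\end{definition}

Define the increasing sequence of scores $\omega_a=1-(2P)^{-a}$ for $a=0,1,2,\dots$.

\begin{lemma}\label{lem:exclusion}
We always have $\regret(\cI,w;k)\le|\cJ\setminus\cI|$. Suppose that all scores lie in $\{\omega_a\}$ and that the scores of ranks $k$ and $k+1$ differ. Then there is a $\delta_w$ such that $\regret(\cI,w;k)\ge|\cJ\setminus\cI|-\frac12$ for all $\cI$.
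\end{lemma}

\subsubsection{Allocation as a Channel}

\begin{definition}\label{def:achievable}
Fix $\eps>0$ and $\kappa\in(0,1)$, and let $k=\lfloor\kappa P\rfloor$. A pair $(q_1,q_0)$ with $0\le q_0<q_1\le1$ is \emph{achievable} if there are $\eps$-Joint DP algorithms $A_P$ and numbers $\zeta_P\to0$ such that, on every input:
\begin{itemize}
\item each person of rank at most $k-\zeta_PP$ is aided with probability at least $q_1-\zeta_P$;
\item each person of rank above $k+\zeta_PP$ is aided with probability at most $q_0+\zeta_P$.
\end{itemize}
\end{definition}

This definition imposes no budget; the budget returns in Section~\ref{sec:regret}. The associated channel maps a bit $b$ to a sample of $\Ber_{q_b}$. On input $\Ber_\pi$ its output has mean $u_\pi=\pi q_1+(1-\pi)q_0$, and its mutual information satisfies
\begin{equation}\label{eq:info}
I_\pi=\pi\kl(q_1,u)+(1-\pi)\kl(q_0,u)-\kl(u_\pi,u)\qquad\text{for every }u\in(0,1).
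\end{equation}
Its \emph{capacity} is $C(q_1,q_0)=\max_\pi I_\pi$. There is a unique $u\in(q_0,q_1)$ at which $\kl(q_1,u)$ and $\kl(q_0,u)$ agree. For this $u$, identity~\eqref{eq:info} gives
\begin{equation}\label{eq:center}
C(q_1,q_0)=\kl(q_1,u)=\kl(q_0,u).
\end{equation}
It also shows that moving both $q_1$ and $q_0$ slightly toward $u$ strictly lowers the capacity.

\subsubsection{Rank Lotteries}

A \emph{rank lottery} draws a string $Y\in\{0,1\}^P$ without looking at the data and aids the person of rank $r$ when $Y_r=1$.

\begin{lemma}\label{lem:lottery}
A rank lottery satisfies $\eps$-Joint DP if $Y_{-i}\approx_\eps Y_{-j}$ for all $i,j$. It satisfies Joint $\psi$-zCDP if $D_\alpha(Y_{-i}\|Y_{-j})\le\psi\alpha$ for all $i,j$ and all $\alpha>1$.
\end{lemma}

\section{Limits on Targeting when Scores Are Arbitrary}\label{sec:limits}

\subsection{General Algorithms}

Given labels $b\in\{0,1\}^n$, define integer levels by
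\begin{equation}\label{eq:search}
a_1=2^{n-1},\qquad a_{t+1}=a_t+(2b_t-1)2^{n-1-t}\quad(1\le t<n).
\end{equation}
The level $a_t$ lies in $[1,2^n-1]$ and depends only on $b_1,\dots,b_{t-1}$. All later levels lie above $a_t$ if $b_t=1$, and below it if $b_t=0$. Hence the levels are distinct, and every level labeled $1$ is below every level labeled $0$.

In the \emph{search population} with parameters $(n,\pi)$, the labels are i.i.d.\ $\Ber_\pi$ and person $t\le n$ has score $\omega_{a_t}$. A further $k-\lfloor\pi n\rfloor$ people have score $\omega_0$, and the rest have score $\omega_{2^n}$. We only use parameters for which these two counts are nonnegative. Among the first $n$ people, the label then agrees with membership in $\cJ$, with $|\sum_tb_t-\lfloor\pi n\rfloor|$ exceptions.

Imagine adding these people one at a time. When person $t$ arrives, the data say nothing about $b_t$. Later arrivals reveal it, but each can change the joint law of the earlier outcomes by a factor of only $e^\eps$.

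\begin{lemma}\label{lem:search}
Let $y$ be the output of an $(\eps,\delta)$-Joint DP algorithm on the search population. Let $\phi:\{0,1\}^2\to[0,1]$ satisfy $\pi\phi(1,v)+(1-\pi)\phi(0,v)\le\rho$ for $v=0,1$. Then
\[
\E\prod_{t=1}^n\phi(b_t,y_t)\le(\rho e^\eps)^n+\rho\delta\sum_{t=0}^{n-1}(\rho e^\eps)^t .
\]
When $\delta=0$, the function $\phi$ need only be nonnegative.
\end{lemma}

Taking $\phi$ to be the likelihood ratio of the channel gives the first half of our main result.

\begin{theorem}\label{thm:converse}
Every achievable pair satisfies $C(q_1,q_0)\le\eps$.
\end{theorem}

\subsection{Billboard Algorithms}

Billboard algorithms obey an additional limit. Define the \emph{advantage} of $A$ on $w$ by
\[
\Adv(A,w)=\E\left[\frac{|\cI\cap\cJ|}{k}-\frac{|\cI\setminus\cJ|}{P-k}\right].
\]

\begin{theorem}\label{thm:billboard}
Let $A$ be a billboard algorithm, and let $w$ range over inputs with distinct scores in $\{\omega_a\}$. If the billboard is $\eps$-DP, then $\inf_w\Adv(A,w)\le\tanh\eps+2/\sqrt m$. If it is $\psi$-zCDP, then $\inf_w\Adv(A,w)\le\sqrt{2\psi}+2/\sqrt m$.
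\end{theorem}

By Lemma~\ref{lem:exclusion}, uniform regret $R$ implies an advantage of at least $\frac12-\frac{2R+1}m$ on these inputs. So for fixed $\psi<1/8$ and large $m$, every billboard algorithm has uniform regret $\Omega(m)$.

\section{Attaining Capacity with a Rank Lottery}\label{sec:attain}

We need a random string whose density of ones drops from $q_1$ to $q_0$ near position $k$. After one entry is deleted, \emph{every} remaining string must be about equally likely wherever the deletion took place. This includes very atypical strings, such as a perfectly sorted one. Our approach is to weight each string by a running estimate of its divergence from $\Ber_u$, capped at the capacity for each letter.

\subsection{A Tracker for One Side of the Cutoff}

Fix $0<u<q<1$ and a step size $\eta\in(0,1]$. Put
\[
s(z)=u+\frac{q-u}{1+e^{-z}},\qquad V(s)=\kl(s,u).
\]
The \emph{$(u,q)$-tracker} reads a binary word $x=x_1\cdots x_t$ and assigns it the score
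\begin{equation}\label{eq:tracker}
F(x)=\sum_{i=0}^{t-1}V(s(z_i)),\qquad\text{where } z_0=0,\quad z_i=z_{i-1}+\eta\,\big(x_i-s(z_{i-1})\big).
\end{equation}
Thus $s(z_i)$ follows the local density of ones while staying inside $(u,q)$. The next lemma is the key step. It says that inserting a $\Ber_u$ letter anywhere multiplies $e^F$, on average, by a factor between about $1$ and about $e^{\kl(q,u)}$.

\begin{lemma}\label{lem:insert}
There is a constant $K=K(u,q)$ such that for all $\eta\in(0,1]$ and all words $x,x'$,
\[
e^{-K\eta}\le\E_{b\sim\Ber_u}\,e^{F(xbx')-F(xx')}\le e^{\kl(q,u)+K\eta}.
\]
\end{lemma}

The score also behaves like a log-likelihood ratio of $\Ber_q$ against $\Ber_u$.

\begin{lemma}\label{lem:mass}
Let $n\ge2$, $\eta=n^{-1/2}$ and $0\le t\le n$. With implied constants depending only on $u,q$,
\[
\ln\E_{x\sim\Ber_u^t}\,e^{F(x)}\le O(\sqrt n),\qquad
\E_{x\sim\Ber_q^t}\,F(x)\ge t\kl(q,u)-O(\sqrt n\ln n).
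\]
\end{lemma}

\subsection{Joining the Two Sides}

Fix $0<q_0<q_1<1$, and take $u$ and $C=C(q_1,q_0)$ from~\eqref{eq:center}. Let $F^+$ be the score of the $(u,q_1)$-tracker and $F^-$ that of the $(1-u,1-q_0)$-tracker. We run the two trackers inward from opposite ends and sum over their meeting point. For a word $y$ of length $\ell$, with $\bar y_i=1-y_i$, define
\[
\Phi_t(y)=F^+(y_1\cdots y_t)+F^-(\bar y_\ell\,\bar y_{\ell-1}\cdots\bar y_{t+1}),\qquad L(y)=\sum_{t=0}^{\ell}e^{\Phi_t(y)}.
\]
Weighting $\Ber_u^n$ by $L$ makes the desired density profile only subexponentially unlikely. Any fixed exponential tilt toward that profile then makes it typical.

\begin{algorithm}[ht]
\KwIn{scores $w\in[0,1]^P$; budget $k$; rates $0<q_0<q_1<1$; privacy parameter $\eps>C$}
Set $M=\lceil P^{3/4}\rceil$, $n=P+3M$, $\eta=n^{-1/2}$ and $\gamma=(\eps-C)/2$\;
Set $p_l=q_1$ for $1\le l\le k+M$ and $p_l=q_0$ for $k+M<l\le n$\;
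For $y\in\{0,1\}^n$ define $\Delta(y)=\max_{r\le n}\big|\sum_{l\le r}(y_l-p_l)\big|$\;
Draw $Y\in\{0,1\}^n$ with $\Prob[Y=y]\propto\Ber_u^n(y)\,L(y)\,e^{-\gamma\Delta(y)}$\;
Independently draw $T$ uniformly from $\{M,\dots,2M-1\}$\;
Aid the person of rank $r$ if $Y_{T+r}=1$\;
\caption{A rank lottery that approaches capacity}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
Fix $0<q_0<q_1<1$ and $\eps>C(q_1,q_0)$. For all sufficiently large $P$ and all $k$, Algorithm~\ref{alg:main} satisfies $\eps$-Joint DP. Moreover, on every input:
\begin{enumerate}
\item[(a)] each rank $r\le k-M$ is aided with probability $q_1\pm O(P^{-1/4}\ln P)$, and each rank $r>k$ with probability $q_0\pm O(P^{-1/4}\ln P)$;
\item[(b)] with probability $1-o(1)$, $|\cI\cap\cJ|=q_1k\pm O(P^{3/4})$ and $|\cI\setminus\cJ|=q_0(P-k)\pm O(P^{3/4})$.
\end{enumerate}
The implied constants depend only on $q_0,q_1,\eps$.
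\end{theorem}

Together with Theorem~\ref{thm:converse}, this yields the characterization.

\begin{theorem}[Capacity theorem]\label{thm:capacity}
For every $\eps>0$, $\kappa\in(0,1)$ and $0\le q_0<q_1\le1$, the pair $(q_1,q_0)$ is achievable if and only if $C(q_1,q_0)\le\eps$.
\end{theorem}

\section{Accounting for an Unknown Effect Size}\label{sec:regret}

\subsection{Pure Privacy}

For $0<\eps<\ln2$, let $d_\eps\in(0,\frac12)$ solve $H(d_\eps)=\ln2-\eps$.

\begin{theorem}\label{thm:pure}
\leavevmode
\begin{enumerate}
\item[(a)] If $0<\eps<\ln2$, then $R^{\rm pure}_\eps(P,k)\ge d_\eps m-O_\eps(\sqrt m)$ for all $P$ and $k$.
\item[(b)] Fix $\kappa\in(0,1)$ and $0\le d<1-\kappa$ with $C\big(1-d,\frac{\kappa d}{1-\kappa}\big)\le\eps$. If $k=\lfloor\kappa P\rfloor$, then $R^{\rm pure}_\eps(P,k)\le(d+o(1))k$.
\item[(c)] If $\eps>\ln2$, then $R^{\rm pure}_\eps(P,k)\le2\lceil\ln8/\ln(e^\eps-1)\rceil$ for all $P$ and $k$.
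\end{enumerate}
\end{theorem}

Since $C(1-d,d)=\ln2-H(d)$, and in particular $C(1,0)=\ln2$, parts (a) and (b) give the following.

\begin{corollary}
For fixed $\eps>0$ and $\kappa\in(0,1)$, we have $R^{\rm pure}_\eps(P,\lfloor\kappa P\rfloor)=o(P)$ if and only if $\eps\ge\ln2$. For $\eps<\ln2$ and $k=\lfloor P/2\rfloor$, we have $R^{\rm pure}_\eps(P,k)=(d_\eps+o(1))k$.
\end{corollary}

\subsection{Concentrated Privacy}

Under zCDP the search argument remains effective for about $1/\psi$ steps. A rank lottery with independent entries matches the resulting bound.

\begin{theorem}\label{thm:zcdp}
For all $1\le k<P$ and $0<\psi\le\frac12$, we have $R^{\rm zCDP}_\psi(P,k)=\Theta(\min\{k,P-k,1/\psi\})$, with absolute constants.
\end{theorem}

So no algorithm attains the rate $\log^{3/2}P/\sqrt\psi$ uniformly in $\delta_w$ and $\psi$. For instance, at $k=P/2$ and $\psi=1/P$ the optimal uniform regret is linear in $P$.

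\subsection{Asymptotic Regimes}

For $k=P/2$, our results describe three regimes of pure privacy.
\begin{itemize}
\item \textbf{Above $\ln2$.} Uniform regret stays bounded as the population grows.
\item \textbf{At $\ln2$.} A vanishing fraction of the poorest half is excluded.
\item \textbf{Below $\ln2$.} A fraction $d_\eps$ is excluded, which is about $5\%$ at $\eps=0.5$ and $28\%$ at $\eps=0.1$. As $\eps\to0$ the advantage is $1-2d_\eps\sim\sqrt{2\eps}$, compared with at most $\tanh\eps\le\eps$ for billboards.
\end{itemize}

\section{Discussion}

\subsection{On Our Modeling Choices}

Uniform regret charges in full for excluding a person who is only slightly poorer than someone who was served. This suits an administrator who is held to a priority order, or who does not know the scale on which differences in scores matter. It is too pessimistic when that scale is known.

Our lower bound for pure privacy uses exponentially many possible scores, and correspondingly tiny effect sizes. Exponentially many scores are needed to force linearly many exclusions. If the scores are distinct and come from a known set of size $N$, the exponential mechanism finds a cutoff with rank error $O(\log N/\eps)$.

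\subsection{Conclusion and Future Work}

For targeting by rank in a large population, the privacy parameter $\eps$ is exactly a budget of channel capacity. Three questions remain open. First, Theorem~\ref{thm:capacity} is exact for every $\kappa$, but we have found the leading constant of regret only for $\kappa=1/2$. For other budgets it may help to treat people on the same side of the cutoff unequally. Second, we do not know the growth rate of regret at $\eps=\ln2$. Third, Algorithm~\ref{alg:main} specifies its distribution explicitly, but we have not given an efficient way to sample from it.

\appendix

\section{Useful Technical Results}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] The relation $\approx_{\eps,\delta}$ is preserved by post-processing and by mixtures with common weights. It implies $\E g(X)\le e^\eps\E g(X')+\delta$ for $g$ with values in $[0,1]$. If $X\approx_\eps X'$, their total variation distance is at most $\tanh(\eps/2)$.
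\item[(F2)] Suppose $D_\alpha\le\psi\alpha$ in both directions for all $\alpha>1$. Then the KL divergence is at most $\psi$, and $X\approx_{\eps,\delta}X'$ with $\eps=\psi+2\sqrt{\psi\ln(1/\delta)}$ for every $\delta\in(0,1)$. On any two datasets of size $P$, the outputs of a $\psi$-zCDP mechanism have KL divergence at most $\psi P^2$~\cite{BS}. For an $\eps$-DP mechanism the corresponding bound is $\eps P$.
\item[(F3)] For distributions $\mu,\nu$ on a finite set and any function $g$, we have $\ln\E_\mu e^g\ge\E_\nu g-\mathrm{KL}(\nu\|\mu)$.
\end{enumerate}

\section{Missing Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:exclusion}}

The upper bound holds because $0\le\tau_i/\delta_w\le1$. For the lower bound, let $1-\delta_w$ be the score of rank $k$. Then $\tau_i/\delta_w=1$ on $\cJ$, and $\tau_i/\delta_w\le1/(2P)$ outside $\cJ$. So $\cI$ has normalized value at most $|\cI\cap\cJ|+\frac12$, while $\cJ$ has normalized value $k$. \qed

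\subsection{Proof of Lemma~\ref{lem:lottery}}

Changing one score moves its owner from some rank $i$ to some rank $j$ and preserves the order of everyone else. Listed in that order, the other people's outcomes are $Y_{-i}$ before the change and $Y_{-j}$ after it. \qed

\section{Missing Proofs from Section~\ref{sec:limits}}

\subsection{Proof of Lemma~\ref{lem:search}}

Let $w^{(t)}$ be the search population with the scores of people $t+1,\dots,n$ replaced by $\omega_0$. Put
\[
G_t=\E\prod_{i\le t}\phi\big(b_i,A(w^{(t)})_i\big),\qquad G_0=1.
\]
The input $w^{(t)}$ depends only on $b_{<t}=(b_1,\dots,b_{t-1})$, so $b_t$ is independent of $(b_{<t},A(w^{(t)}))$. Averaging over $b_t$ gives
\[
G_t\le\rho\,\E\prod_{i<t}\phi\big(b_i,A(w^{(t)})_i\big).
\]
Now fix $b_{<t}$. The inputs $w^{(t)}$ and $w^{(t-1)}$ differ only for person $t$, whose outcome does not appear in the last product. Joint DP and (F1) therefore give $G_t\le\rho(e^\eps G_{t-1}+\delta)$. Iterating proves the bound. When $\delta=0$, rescaling $\phi$ and $\rho$ removes the restriction $\phi\le1$. \qed

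\subsection{Proof of Theorem~\ref{thm:converse}}

Moving $q_1$ and $q_0$ toward each other preserves achievability, and $I_\pi$ is continuous in them. So we may assume $0<q_0<q_1<1$. Fix $\pi\in(0,1)$, use the search population with $n=m$, and set
\[
\phi(b,v)=\Ber_{q_b}(v)/\Ber_{u_\pi}(v).
\]
Lemma~\ref{lem:search} applies with $\rho=1$. By Jensen's inequality,
\[
\sum_{t\le n}\E\ln\phi(b_t,y_t)\le\eps n .
\]

Condition on $b$. Call person $t\le n$ \emph{regular} if $b_t=1$ and their rank is at most $k-\zeta_PP$, or if $b_t=0$ and their rank exceeds $k+\zeta_PP$. At most $2\zeta_PP+1+|\sum_tb_t-\lfloor\pi n\rfloor|$ of these $n$ people are irregular, and this quantity has expectation $o(P)$.

Since $\phi(1,1)>\phi(1,0)$ and $\phi(0,0)>\phi(0,1)$, Definition~\ref{def:achievable} gives
\[
\E[\ln\phi(b_t,y_t)\mid b]\ge\kl(q_{b_t},u_\pi)-O(\zeta_P)
\]
for each regular $t$. As $\ln\phi$ is bounded, the sum above is at least $nI_\pi-o(P)$. Finally $n=\Theta(P)$, so $I_\pi\le\eps$. \qed

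\subsection{Proof of Theorem~\ref{thm:billboard}}

Keep $P$ and $k$ fixed, and let $n\to\infty$. Draw $b\sim\Ber_{k/P}^n$ and define levels by~\eqref{eq:search}. Each person $i$ independently draws $t_i$ uniformly from $[n]$, and receives score $\omega_{a_{t_i}}$ and label $\ell_i=b_{t_i}$. Let $y_i$ be their outcome.

Fix $i$. Let $\mathsf M'$ be the billboard computed with record $i$ replaced by a fixed default, and put $y_i'=f_i(\mathsf M',w_i,r_i)$. The pair $(\mathsf M',b)$ is independent of $(t_i,r_i)$. By (F2), the mutual information $I(\mathsf M';b)$ is at most $c$, where $c=\eps P$ or $c=\psi P^2$. Given $t_i=t$, the bit $y_i'$ is a function of $(\mathsf M',b_{<t},r_i)$. The labels $b_t$ are independent, and $\ell_i$ is independent of $t_i$, so the chain rule gives
\[
I(y_i';\ell_i)\le I(y_i';\ell_i\mid t_i)\le\frac1n\sum_{t=1}^nI(\mathsf M';b_t\mid b_{<t})\le\frac cn .
\]
Hence the laws of $y_i'$ given $\ell_i=1$ and given $\ell_i=0$ differ by $o(1)$.

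For fixed records, $y_i$ and $y_i'$ are the same function of billboards computed on neighboring datasets. Under $\eps$-DP, we therefore have $y_i\approx_\eps y_i'$ conditionally on either label. Under $\psi$-zCDP, their conditional total variation distance is at most $\sqrt{\psi/2}$ by Pinsker's inequality. Applying this comparison for both labels gives
\[
\Prob[y_i=1\mid\ell_i=1]-\Prob[y_i=1\mid\ell_i=0]\le v+o(1),
\]
where $v=\tanh\eps$ or $v=\sqrt{2\psi}$, respectively. Averaging over $i$, we find that
\[
\Xi=\sum_iy_i\Big(\frac{\ell_i}k-\frac{1-\ell_i}{P-k}\Big)
\]
has mean at most $v+o(1)$.

The $t_i$ are distinct with probability $1-o(1)$. Conditionally on this event, the scores are distinct and the labels are i.i.d. The set labeled $1$ then differs from $\cJ$ in $|\sum_i\ell_i-k|$ people, which has mean at most $\sqrt m$. Correcting one label changes $\Xi$ by at most $2/m$. So the mean advantage over these inputs is at most $v+2/\sqrt m+o(1)$. \qed

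\section{Missing Proofs from Section~\ref{sec:attain}}

In the first two proofs, constants depend only on $u$ and $q$. We use
\[
0<s'\le1,\qquad|s''|\le s',\qquad q-s(z)\le e^{-z}.
\]
The function $V$ is smooth, increasing and convex on $[u,q]$, with $V(u)=V'(u)=0$ and $V''(s)=1/(s(1-s))$. For $b\in\{0,1\}$,
\begin{equation}\label{eq:tangent}
V(s)+V'(s)(b-s)=\ln\frac{\Ber_s(b)}{\Ber_u(b)}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:insert}}

Let $F_x(z)$ be the score~\eqref{eq:tracker} with initial state $z_0=z$, and put $\lambda_x(z)=\eta F_x'(z)$. For the empty word, $\lambda_x=0$. Abbreviate
\[
s=s(z),\qquad\theta=\eta s'(z)\in(0,1],\qquad z^+=z+\eta(b-s).
\]
Differentiating $F_{bx}(z)=V(s)+F_x(z^+)$ gives
\begin{equation}\label{eq:rec}
\lambda_{bx}(z)=\theta V'(s)+(1-\theta)\lambda_x(z^+).
\end{equation}
By induction on the length of the word, $0\le\lambda_x\le V'(q)$.

\paragraph{Step 1: $\lambda_x$ is Lipschitz, uniformly in $x$ and $\eta$.}
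Differentiating~\eqref{eq:rec} gives
\[
\lambda_{bx}'(z)=\eta s''(z)\big(V'(s)-\lambda_x(z^+)\big)+\theta s'(z)V''(s)+(1-\theta)^2\lambda_x'(z^+).
\]
Let $K_0=V'(q)+\max_{[u,q]}V''$. Then $|\lambda_{bx}'(z)|\le\theta K_0+(1-\theta)|\lambda_x'(z^+)|$. By induction, $|\lambda_x'|\le K_0$.

\paragraph{Step 2: a sharper upper bound on $\lambda_x$.}
For $s\in[u,q]$ define
\[
\Lambda(s)=\frac{\ln(q/u)-V(s)}{1-s},
\]
and let $B(z)=\Lambda(s(z))$. Identity~\eqref{eq:tangent} with $b=1$, and direct differentiation, give
\[
\Lambda(s)-V'(s)=\frac{\ln(q/s)}{1-s}\ge0,\qquad\Lambda'(s)=\frac{\Lambda(s)-V'(s)}{1-s}.
\]
So $B$ is nonnegative and nondecreasing. Moreover $|B''|=O(s')$, and $s'$ changes by a factor of at most $e$ on an interval of length $1$. Since $z^+\le z+\eta(1-s)$, Taylor's theorem provides a constant $K_1$ with
\[
B(z^+)\le B(z)+\theta\big(B(z)-V'(s)\big)+K_1\eta\theta .
\]
We claim that $\lambda_x\le B+K_1\eta$ for every word $x$. This holds for the empty word. If it holds for $x$, then~\eqref{eq:rec} gives
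\begin{align*}
\lambda_{bx}(z)&\le\theta V'(s)+(1-\theta)\Big(B(z)+\theta\big(B(z)-V'(s)\big)+K_1\eta(1+\theta)\Big)\\
&=B(z)-\theta^2\big(B(z)-V'(s)\big)+K_1\eta(1-\theta^2)\le B(z)+K_1\eta .
\end{align*}

\paragraph{Step 3: the effect of an insertion.}
Now let $z$ be the state after reading $x$, and let $s=s(z)$. By Step~1, $|F_{x'}''|\le K_0/\eta$. Hence
\begin{align*}
F(xbx')-F(xx')&=V(s)+F_{x'}\big(z+\eta(b-s)\big)-F_{x'}(z)\\
&=V(s)+\lambda_{x'}(z)(b-s)+O(\eta).
\end{align*}
By Step~2, we may replace $\lambda_{x'}(z)$ by some $\lambda\in[0,\Lambda(s)]$, not depending on $b$, at a further cost of $O(\eta)$. It remains to prove that
\[
\Gamma(\lambda)=u\,e^{V(s)+\lambda(1-s)}+(1-u)\,e^{V(s)-\lambda s}
\]
lies in $[1,e^{V(q)}]$ for every such $\lambda$.

\paragraph{Step 4: bounding $\Gamma$.}
Fact (F3), with $\mu=\Ber_u$ and $\nu=\Ber_s$, gives $\ln\Gamma(\lambda)\ge V(s)-\kl(s,u)=0$.

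For the upper bound, $\Gamma$ is convex, so we check the two endpoints. First, $\Gamma(0)=e^{V(s)}\le e^{V(q)}$. Second,
\[
\Gamma(\Lambda(s))=q+(1-u)e^{g(s)},\qquad g(s)=\frac{V(s)-s\ln(q/u)}{1-s}.
\]
Because $V$ is convex, the sublevel sets of $g$ in $[u,q]$ are intervals. So $g(s)\le\max\{g(u),g(q)\}$. At $s=q$ the expression $q+(1-u)e^{g(s)}$ equals $1$. At $s=u$ it equals $f(q)$, where
\[
f(p)=p+(1-u)(u/p)^{u/(1-u)}.
\]
We have $f(u)=1$ and $f'(u)=0$. For $u\le p\le q$,
\[
f''(p)=\frac{(u/p)^{1/(1-u)}}{p(1-u)}\le\frac1{p(1-p)}=V''(p).
\]
Integrating twice gives $f(q)\le1+V(q)\le e^{V(q)}$. \qed

\subsection{Proof of Lemma~\ref{lem:mass}}

Write $s_i=s(z_i)$. The function $W(z)=\int_{-\infty}^zV'(s(v))\,dv$ is finite and nonnegative, and it has a bounded second derivative. Therefore
\[
W(z_i)-W(z_{i-1})\le\eta V'(s_{i-1})(x_i-s_{i-1})+O(\eta^2).
\]
Summing over $i$ and using~\eqref{eq:tangent}, we obtain
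\[
F(x)\le\sum_{i=1}^t\ln\frac{\Ber_{s_{i-1}}(x_i)}{\Ber_u(x_i)}+\frac{W(0)}\eta+O(\eta t).
\]
Each $s_{i-1}$ depends only on earlier letters, so the product of these likelihood ratios has mean $1$ under $\Ber_u^t$. This proves the first bound.

Now let $x\sim\Ber_q^t$. Hoeffding's lemma, the bound $q-s(z)\le e^{-z}$, and the inequality $e^v\le1+2v$ on $[0,1]$ give
\[
\E[e^{z_{i+1}}\mid z_i]\le e^{\eta^2/8}\,e^{z_i+\eta(q-s_i)}\le e^{\eta^2/8}\,(e^{z_i}+2\eta).
\]
Hence $\E z_t\le\ln\E e^{z_t}\le\eta^2t/8+\ln(1+2\eta t)=O(\ln n)$. The update rule also gives $\E z_t=\eta\sum_{i<t}\E(q-s_i)$. By convexity of $V$,
\[
tV(q)-\E F(x)\le V'(q)\sum_{i<t}\E(q-s_i)=O(\sqrt n\ln n).
\]
This is the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:algorithm}}

Put $Z(\gamma)=\E_{y\sim\Ber_u^n}[L(y)e^{-\gamma\Delta(y)}]$.

\paragraph{Privacy.}
Fix $y\in\{0,1\}^{n-1}$ and $j$ with $M\le j\le n-1-M$. Let $y^{j,b}$ be $y$ with the letter $b$ inserted after its first $j$ letters.

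In $\Phi_t(y^{j,b})$, the new letter is read by the left tracker if $t\ge j+1$. In that case we compare with $\Phi_{t-1}(y)$. If $t\le j$, the letter is read by the right tracker, and we compare with $\Phi_t(y)$. Every meeting point of $y$ occurs once in these comparisons, except for $j$, which occurs twice. Lemma~\ref{lem:insert} applies to both trackers, and $\kl(q_1,u)=\kl(1-q_0,1-u)=C$. So
\begin{equation}\label{eq:sandwich}
e^{-O(\eta)}L(y)\le\E_{b\sim\Ber_u}L(y^{j,b})\le e^{C+O(\eta)}\big(L(y)+e^{\Phi_j(y)}\big).
\end{equation}

Next we show that the extra term is negligible. The increment $\Phi_{t+1}(y)-\Phi_t(y)$ is one summand of $F^+$ minus one summand of $F^-$. Each summand is a Lipschitz function of a tracker state, and consecutive states differ by at most $\eta$. So the second differences of $t\mapsto\Phi_t(y)$ are $O(\eta)$. For large $P$ we have $n^{1/4}\le M$, and for $1\le i\le n^{1/4}$,
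\[
\Phi_{j+i}(y)+\Phi_{j-i}(y)\ge2\Phi_j(y)-O(\eta i^2)\ge2\Phi_j(y)-O(1).
\]
By the AM--GM inequality, each such pair contributes $\Omega(e^{\Phi_j(y)})$ to $L(y)$. Therefore $e^{\Phi_j(y)}=O(n^{-1/4})L(y)$.

For any one-letter extension of $y$, the sum of the first $r$ letters exceeds $y_1+\dots+y_{r-1}$ by $0$ or $1$. So the values of $\Delta$ on all these extensions lie in an interval of length $1$. Finally,
\[
\Prob[Y_{-(j+1)}=y]=\frac{\Ber_u^{n-1}(y)}{Z(\gamma)}\;\E_{b\sim\Ber_u}\Big[L(y^{j,b})\,e^{-\gamma\Delta(y^{j,b})}\Big].
\]
By~\eqref{eq:sandwich}, this probability varies with $j$ by a factor of at most $\exp(C+\gamma+O(n^{-1/4}))$. For large $P$ that is at most $e^\eps$.

For every value of $T$, each position $T+1,\dots,T+P$ equals $j+1$ for some $j$ in the range considered. Restricting $Y$ to this window is post-processing, and averaging over $T$ is a mixture. Privacy follows from (F1) and Lemma~\ref{lem:lottery}.

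\paragraph{Accuracy.}
Under $\Ber_u^n$, the two terms of $\Phi_t$ are independent. Lemma~\ref{lem:mass} gives
\[
\ln Z(0)\le\ln(n+1)+O(\sqrt n).
\]
Let $\nu=\prod_l\Ber_{p_l}$. By~\eqref{eq:center}, $\mathrm{KL}(\nu\|\Ber_u^n)=nC$. By Lemma~\ref{lem:mass},
\[
\E_\nu\ln L\ge\E_\nu\Phi_{k+M}\ge nC-O(\sqrt n\ln n).
\]
Doob's $L^2$ inequality gives $\E_\nu\Delta\le\sqrt n$. So (F3) yields $\ln Z(\gamma)\ge-O(\sqrt n\ln n)$. By Jensen's inequality,
\[
\gamma\,\E\Delta(Y)\le\ln\E e^{\gamma\Delta(Y)}=\ln\frac{Z(0)}{Z(\gamma)}=O(\sqrt n\ln n).
\]

On any interval of positions, $\sum Y_l$ and $\sum p_l$ differ by at most $2\Delta(Y)$. Rank $r$ is aided with probability $\frac1M\sum_{l=M+r}^{2M+r-1}\E Y_l$. Throughout this interval, $p_l=q_1$ if $r\le k-M$, and $p_l=q_0$ if $r>k$. The error is at most $2\,\E\Delta(Y)/M=O(P^{-1/4}\ln P)$, which proves (a).

Each count in (b) differs from its target by at most $2\Delta(Y)+M$. By Markov's inequality, $\Delta(Y)\le M$ with probability $1-o(1)$. \qed

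\subsection{Proof of Theorem~\ref{thm:capacity}}

Necessity is Theorem~\ref{thm:converse}. Conversely, suppose $C(q_1,q_0)\le\eps$. For each small $\zeta>0$, the pair $(q_1-\zeta,q_0+\zeta)$ has entries in $(0,1)$ and capacity strictly below $\eps$. By Theorem~\ref{thm:algorithm}(a), for all sufficiently large $P$ some $\eps$-Joint DP algorithm meets Definition~\ref{def:achievable} for $(q_1,q_0)$ with $\zeta_P=2\zeta$. Now let $\zeta$ tend to zero slowly enough as $P$ grows. \qed

\section{Missing Proofs from Section~\ref{sec:regret}}

Aiding a fixed set of $k$ people is perfectly private and excludes at most $m$ members of $\cJ$. So both optimal regrets are at most $m$.

Both lower bounds start from the same inequality. Suppose $A$ has uniform regret $R$, and run it on the search population with $\pi=\frac12$ and an even $n$ with $2\le n\le2m$. Ranks $k$ and $k+1$ belong to two of the first $n$ people, so their scores differ. By Lemma~\ref{lem:exclusion}, with probability at least $3/4$ we have $|\cI|\le k$ and $|\cJ\setminus\cI|\le R+\frac12$. These imply $|\cI\triangle\cJ|\le2R+1$.

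By Chebyshev's inequality, $|\sum_tb_t-n/2|\le\sqrt n$ with probability at least $3/4$. So with probability at least $1/2$, at most $2R+1+\sqrt n$ indices $t\le n$ have $y_t\ne b_t$. Take $\phi(b,v)=z^{|b-v|}$ with $0<z<1$, for which $\rho=(1+z)/2$. Then
\begin{equation}\label{eq:common}
\tfrac12\,z^{2R+1+\sqrt n}\le\E\prod_{t=1}^n\phi(b_t,y_t).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:pure}}

\paragraph{(a)} Take $n=2m$, $d=d_\eps$ and $z=d/(1-d)$. Then
\[
\ln(\rho e^\eps)=-H(d)-\ln(1-d)=d\ln z .
\]
Lemma~\ref{lem:search} and~\eqref{eq:common} give $z^{2R+1+\sqrt n}\le2z^{dn}$. That is,
\[
2R\ge2dm-1-\sqrt{2m}-\frac{\ln2}{\ln(1/z)}.
\]

\paragraph{(b)} For small $\zeta>0$, let $q_1=1-d-\zeta$ and $q_0=\frac{\kappa d}{1-\kappa}+\frac{\kappa\zeta}2$. Then $0<q_0<q_1<1$ and $C(q_1,q_0)<\eps$. Also $\kappa q_1+(1-\kappa)q_0<\kappa$. By Theorem~\ref{thm:algorithm}(b), with probability $1-o(1)$ Algorithm~\ref{alg:main} stays within budget and excludes at most $(d+\zeta+o(1))k$ members of $\cJ$. Apply Lemma~\ref{lem:exclusion} and let $\zeta\to0$.

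\paragraph{(c)} Let $\gamma=\ln(e^\eps-1)>0$ and $v=\lceil(\ln8)/\gamma\rceil$. If $k<v$, use a fixed set. Otherwise draw $T\in\{0,\dots,P\}$ with mass $\mu(t)\propto e^{-\gamma|t-(k-v)|}$, and use the rank lottery $Y=1^T0^{P-T}$. For $0\le t\le P-1$,
\[
\Prob[Y_{-j}=1^t0^{P-1-t}]=\mu(t)\,\mathbf 1[j>t]+\mu(t+1)\,\mathbf 1[j\le t+1].
\]
This equals $\mu(t)$, $\mu(t+1)$, or their sum. So it varies with $j$ by a factor of at most $1+e^\gamma=e^\eps$, and Lemma~\ref{lem:lottery} gives privacy. Each of the events $T>k$ and $T<k-2v$ has probability at most $e^{-\gamma v}\le1/8$. Outside these events the budget is met and the regret is at most $2v$. \qed

\subsection{Proof of Theorem~\ref{thm:zcdp}}

\subsubsection{Upper Bound}

Let $k_0=k-\lceil8/\psi\rceil$. If $k_0<0$, use a fixed set. Otherwise let the $Y_r$ be independent, with log-odds $\theta_r=\psi(k_0-r)$.

The expected number of ones after position $k_0$ is at most $(\ln2)/\psi$. The expected number of zeros up to position $k_0$ is at most $\frac12+(\ln2)/\psi$. Both are at most $1/\psi$. By Markov's inequality, with probability at least $3/4$ both counts are at most $8/\psi$. In that case the budget is met and the regret is at most $17/\psi$.

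For privacy, fix $i\ne j$. The laws of $Y_{-i}$ and $Y_{-j}$ are product measures. In the coordinates where they differ, $Y_{-j}$ has log-odds $\theta_r$ for $r$ in some set $S$, and $Y_{-i}$ has log-odds $\theta_r+h$ for a single $h\in\{\psi,-\psi\}$. With $G(x)=\sum_{r\in S}\ln(1+e^{\theta_r+x})$,
\[
(\alpha-1)D_\alpha(Y_{-i}\|Y_{-j})=G(\alpha h)-\alpha G(h)+(\alpha-1)G(0).
\]
The second derivative of $\ln(1+e^x)$ is unimodal, with integral $1$ and maximum $1/4$. The $\theta_r$ are spaced $\psi$ apart, so $G''\le1/\psi+1/4\le2/\psi$. Hence $G(x)-x^2/\psi$ is concave, and the right side above is at most $(\alpha^2-\alpha)h^2/\psi=\alpha(\alpha-1)\psi$. Lemma~\ref{lem:lottery} gives Joint $\psi$-zCDP.

\subsubsection{Lower Bound}

First suppose that $\min\{m,1/\psi\}$ exceeds a large absolute constant. By (F2), the algorithm satisfies $(\frac12,\delta)$-Joint DP with $\delta=e^{-1/(64\psi)}$. Take $z=1/10$ and $n=2\min\{m,\lfloor1/(128\psi)\rfloor\}$. Then $\rho e^{1/2}\le0.91$ and $\delta\le e^{-n}$. Lemma~\ref{lem:search} and~\eqref{eq:common} give
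\[
\tfrac12\,10^{-(2R+1+\sqrt n)}\le0.91^n+7\delta\le8\cdot0.91^n .
\]
So $R=\Omega(n)=\Omega(\min\{m,1/\psi\})$.

For the remaining cases it suffices to show that $R\ge\frac12$. Give person $1$ the score $\omega_2$, and give person $2$ either $\omega_3$ or $\omega_1$. Give $k-1$ other people the score $\omega_0$, and the rest $\omega_4$. If $R<\frac12$, Lemma~\ref{lem:exclusion} and the budget constraint force $\cI=\cJ$ with probability at least $3/4$ on both inputs. Person $1$ is then aided with probability at least $3/4$ on the first input and at most $1/4$ on the second. The KL divergence between these two outcomes is at least $\kl(\frac34,\frac14)=\frac12\ln3>\psi$, which contradicts (F2). \qed

\end{document}
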